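# Negative Curvature under the Norm Condition: The Cubic-Regularization Rate and Its Sharp Cost in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berahas, Bollapragada and Dong showed that a two-step negative curvature method reaches an $(\epsilon_g,\epsilon_H)$-second-order stationary point in $\mathcal O(\max\{\epsilon_g^{-2},\epsilon_H^{-3}\})$ iterations when gradients carry an adversarial relative error $\theta<1$. Under weaker hypotheses, we give a deterministic two-step method that keeps their convergence guarantee and needs $\mathcal O(\max\{\epsilon_g^{-3/2},\epsilon_H^{-3}\})$ iterations. In dimension $n$, apart from an additive $\tilde{\mathcal O}(n)$ term, its number of gradient evaluations exceeds this bound by a factor $n^a$, for any $a>\pi/(3\pi-2\arcsin\theta)$. For $\theta>0$, we prove that no deterministic method has a smaller exponent under our conditions.

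## 1 Introduction

The subject of this paper is the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ may be nonconvex and has a Lipschitz continuous Hessian. Function values are unavailable. Gradient estimates obey the norm condition [5], so their relative error is at most $\theta<1$ but is otherwise arbitrary. The only second-order information is an approximate direction of negative curvature, with an estimate of its curvature. The aim is a point satisfying
$$\|\nabla f(x)\|\le\epsilon_g\quad\text{and}\quad\nabla^2f(x)\succeq-\epsilon_HI.\tag{1}$$

Berahas, Bollapragada and Dong [2] adapted the two-step method of Curtis and Robinson [7] to this setting. Their main theorem gives $\nabla f(x_k)\to0$ and $\liminf_k\lambda_{\min}(\nabla^2f(x_k))\ge0$. Its corollary gives (1) within $\mathcal O(\max\{\epsilon_g^{-2},\epsilon_H^{-3}\})$ iterations and evaluations. Their later analysis of probabilistic oracles [3] has the same exponents. Cubic regularization [15] improves $\epsilon_g^{-2}$ to $\epsilon_g^{-3/2}$. Inexact methods with that rate, such as [20], need Hessians that are accurate in norm and gradient errors tied to the tolerance or the step.

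With exact gradients alone, the optimal dimension-free complexity is $\epsilon_g^{-7/4}$ [12, 21]. Dimension-dependent bounds include $n^{1/2}\epsilon_g^{-3/2}$ [8], $n^{1/4}\epsilon_g^{-13/8}$ [11], and the bound $\tilde{\mathcal O}(n^{1/3}\epsilon_g^{-3/2}+n)$ of Adil, Bullins, Sidford and Zhang [1], which is the closest to ours. Lower bounds for the related trade-off between gradient and Hessian queries appear in [19]. These dimension-dependent bounds obtain curvature from gradient differences. Under the norm condition, the error in such a difference does not shrink with the spacing of the points.

For strongly convex problems with condition number $\kappa$ and a fixed relative error, the upper bound of [17] remains linear in $\kappa$. Vasin and Gasnikov [18] proved a lower bound of order $\kappa^{\pi/(2\pi-2\arcsin\theta)}$ for linear-span methods. We know of no earlier $\epsilon_g^{-3/2}$ bound in the setting of [2].

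Our method replaces the gradient step of [2] by an approximate regularized Newton step, with regularization chosen as in [13]. It has three components.

1. A Broyden-type update learns the Hessian in a metric adapted by space dilation [16]. Its analysis uses the energy inequality behind the $H^\infty$ optimality of least-mean-squares filters [10]. Online Hessian learning from exact gradients appears in [11].
2. A fractional-order filter supplies as much momentum as the error permits. The idea goes back to Bode's constant-phase feedback loops [4]. See [9] for frequency-domain analysis of inexact gradient methods.
3. A forgetting rule carries the learned matrix from one iterate to the next.

Section 2 contains the method and its analysis, Section 3 the lower bound, and Section 4 some open questions.

### 1.1 Contributions

Define
$$a_\theta=\frac{\pi}{3\pi-2\arcsin\theta}\in\Big[\frac13,\frac12\Big).$$

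1. For every $\theta<1$, Theorem 2.10 retains the conclusions of the main theorem of [2]. It strengthens the underlying estimate from summability of squared gradient norms to summability of their $3/2$ powers. Neither a Lipschitz gradient nor the directional gradient condition of [2] is needed.
2. Corollary 2.11 gives (1) in $\mathcal O(\max\{\epsilon_g^{-3/2},\epsilon_H^{-3}\})$ iterations and curvature evaluations, independently of $n$. For any $a>a_\theta$, the number of gradient evaluations is
$$\mathcal O\big(n^a\max\{\epsilon_g^{-3/2},\epsilon_H^{-3}\}\big)+\tilde{\mathcal O}(n).$$
For $\epsilon_H=\sqrt{\epsilon_g}$, this improves on [2] whenever $n=\mathcal O(1/\epsilon_g)$. In other regimes, interleaving the two methods gives the smaller bound.
3. Theorem 3.2 shows that the exponent $a_\theta$ is sharp for deterministic methods when $\theta>0$. It covers all gradient-only methods, and all methods using our curvature oracle with any positive slack $\chi$. The upper bound also covers $\chi=0$, which includes the oracle of [2].

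### 1.2 Notation

Norms are Euclidean or spectral. For $M\succ0$ and a matrix $W$, let $\|W\|_M^2=\operatorname{tr}(WMW^{\mathsf T})$. We write $\lambda_{\min,k}^-=\min\{\lambda_{\min}(\nabla^2f(x_k)),0\}$. Constants denoted by $C$ may change between occurrences and never depend on $n$, $f$ or the tolerances.

## 2 Deterministic Inexact Setting

### 2.1 Assumptions, Conditions, and Algorithm

**Assumption 2.1.** The function $f$ is bounded below by $\bar f$, its Hessian is $L_H$-Lipschitz continuous, and $\|\nabla^2f(x_0)\|\le L_0$.

The size of a problem is measured by
$$D=f(x_0)-\bar f+L_H^{-1/2}\|\nabla f(x_0)\|^{3/2}.$$

**Condition 2.2.** At any requested point $x$, the gradient oracle returns $g$ with
$$\|g-\nabla f(x)\|\le\theta\|g\|,\qquad\theta\in[0,1).$$

**Remark 2.3.** This is the condition imposed on descent steps in [2]. It implies
$$(1-\theta)\|g\|\le\|\nabla f(x)\|\le2\|g\|,\qquad\|(1-\theta^2)g-\nabla f(x)\|\le\theta\|\nabla f(x)\|.\tag{2}$$
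The last inequality follows from the identity
$$\|(1-\theta^2)g-v\|^2-\theta^2\|v\|^2=(1-\theta^2)\big(\|g-v\|^2-\theta^2\|g\|^2\big).$$

**Condition 2.4.** There are constants $\gamma_0\in(0,1]$ and $\chi\ge0$ such that, at any requested point $x$, the curvature oracle returns $\ell\ge0$ with
$$\lambda_{\min}(\nabla^2f(x))\ge-\ell-\chi\sqrt{L_H\|\nabla f(x)\|}.$$
If $\ell>0$, it also returns a unit vector $q$ with $q^{\mathsf T}\nabla^2f(x)q\le-\gamma_0\ell$.

**Remark 2.5.** The curvature conditions of [2] imply Condition 2.4 with $\chi=0$. In the notation of that paper, take $\ell=(1+\gamma_\lambda)|\lambda_k^-|$, $q=q_k/\|q_k\|$ and $\gamma_0=(\gamma-\gamma_H)/(1+\gamma_\lambda)$.

Dividing $f$, $g$, $\ell$ and $L_0$ by $L_H$ preserves both conditions. The algorithms and proofs of this section are therefore written for $L_H=1$.

Fix $\beta\in(1,2)$ with $\vartheta:=\sin(\beta\pi/2)>\theta$. Fix also a constant $\Lambda\ge\max\{2,128\chi^2\}$, further restricted in (12). Set
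$$c=\frac{\vartheta^2-\theta^2}{11},\quad\eta=\frac{c^2}{48},\quad N=2n^{1/(1+\beta)},\quad\kappa=N^\beta,\quad\zeta=1-\frac\eta N,\quad J=\Big\lceil\frac{2N}\eta\log\Lambda\Big\rceil.$$
The filter is
$$G(z)=(N-(N-1)z)^{-\beta}=\sum_{i\ge0}G_iz^i.$$
Its coefficients are nonnegative and sum to one, and $G_0=1/\kappa$. Factoring out $(N-(N-1)z)^{-1}$ shows that $G_i\le1/N$. For $|z|\le1/\zeta$, the real part of $N-(N-1)z$ is at least $1-\eta$, so
$$|\arg G(z)|\le\beta\pi/2,\qquad|G(z)|\le1+3\eta\le2.\tag{3}$$
For a bounded sequence $h=(h_i)_{i\le t}$, define
$$(G*h)_t=\sum_{i\ge0}G_ih_{t-i},\qquad\langle h\rangle_t=(1-\zeta)\sum_{i\ge0}\zeta^ih_{t-i}.$$

The method maintains a possibly nonsymmetric Hessian estimate $B$ and a metric $M\succ0$.

**Algorithm 1 (Two-Step Method with Hessian Learning).** For $k=0,1,\dots$:

1. Obtain $g_k$, $\ell_k$ and $q_k$ at $x_k$. Set $r_k=\max\{\sqrt{\|g_k\|/\Lambda},\,8\ell_k/\Lambda\}$. If $r_k=0$, return $x_k$.
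2. Set $\mu_k=\Lambda r_k$, $\delta_k=\kappa\mu_k$ and $R_k=100r_k/c^2$. If $k=0$, set $B=0$ and $M=r_0^3n^{-1}(L_0+\kappa r_0)^{-2}I$.
3. Set $p_k=r_kq_k$ if $\|g_k\|\le\gamma_0\mu_kr_k/64$, and $p_k=0$ otherwise.
4. Set $h_i=\mu_kp_k$ for all $i\le0$. For $t=1,\dots,J$:
   - If $\langle\|h\|^2\rangle_{t-1}>136\mu_k^2r_k^2/c$, reset $h_i\leftarrow\mu_kp_k$ for all $i<t$.
   - Set $u_t=p_k-\mu_k^{-1}\sum_{i\ge1}G_ih_{t-i}$ and $\omega_t=(1-\zeta)\zeta^{J-t}/(2\mu_k)$.
   - Set $y_t=\mathrm{Probe}(u_t,\omega_t)$ and $h_t=\delta_k(u_t-y_t)$.
5. Set $d_k=-\mu_k^{-1}\langle G*h\rangle_J$ and $x_{k+1}=x_k+p_k+d_k$.
6. Set $\tau_k=\operatorname{tr}M/r_k$ and $M\leftarrow M/(1+\tau_k)$.

**Algorithm 2 ($\mathrm{Probe}(u,\omega)$).** Set $\mathbf B=[\,0\;\;B\,]\in\mathbb R^{n\times(n+1)}$ and $\mathbf M=\operatorname{diag}(\omega(\kappa\Lambda)^{-2},M)$. For $j=1,2,\dots$:

1. Find $s_j$ and $\nu_j\ge0$ such that, with $z_j=(1,s_j)$,
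$$\mathbf Bz_j=\delta_k(u-s_j)-\nu_js_j,\qquad\|s_j\|\le R_k,\qquad\nu_j(R_k-\|s_j\|)=0.$$
2. Obtain $g$ at $x_k+s_j$, and set $\tilde g_j=(1-\theta^2)g$.
3. Set $w_j=\min\{(z_j^{\mathsf T}\mathbf M^{-1}z_j)^{-1},\ \omega-\sum_{i<j}w_i\}$.
4. Update $\mathbf B\leftarrow\mathbf B+w_j(\tilde g_j-\mathbf Bz_j)z_j^{\mathsf T}\mathbf M^{-1}$.
5. If $\sum_{i\le j}w_i=\omega$, exit. Otherwise update $\mathbf M\leftarrow\mathbf M+cw_jz_jz_j^{\mathsf T}$.

On exit, replace $B$ by the last $n$ columns of $\mathbf B$, and $M$ by the Schur complement of the top-left entry of $\mathbf M$. Return $\omega^{-1}\sum_jw_js_j$.

**Remark 2.6.** Step 1 of Algorithm 2 is an affine variational inequality on a ball. It has a solution by Brouwer's theorem and requires no oracle calls. The sums in Algorithm 1 reduce to finite sums because $h_i$ is constant for $i\le0$. Our complexity bounds count oracle calls, and we have not optimized constants.

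### 2.2 Convergence and Complexity Results

Fix a nonterminal iteration and omit its index. Let
$$H=\nabla^2f(x),\qquad\varphi(y)=\nabla f(x)^{\mathsf T}y+\tfrac12y^{\mathsf T}Hy,\qquad v(y)=\nabla\varphi(y).$$
By (2), Condition 2.4 and $\Lambda\ge128\chi^2$,
$$\|\nabla f(x)\|\le2\mu r,\qquad H\succeq-\tfrac\mu4I.\tag{4}$$
If the test in Step 3 succeeds, then $\|g\|<\Lambda r^2$ and hence $\ell=\mu/8>0$. Thus $q$ is available, and
$$\varphi(p)\le2\|g\|r-\gamma_0\mu r^2/16\le-\gamma_0\Lambda r^3/32.\tag{5}$$
In every case, $\|p\|\le r$ and $\varphi(p)\le0$.

The analysis rests on the quadratic form
$$Q(v,h)=\|v-h\|^2-(\theta^2+3c)\|v\|^2-c\|h\|^2,$$
in which $\|v\|^2$ has coefficient $1-\theta^2-3c\ge8c$. The first lemma bounds $Q$ above by progress in learning $H$. The second bounds it below in terms of the change in $\varphi$. In Lemmas 2.7–2.9, constants depend only on $c$.

**Lemma 2.7.** If $\|u\|\le R/2$, then $\mathrm{Probe}(u,\omega)$ terminates. Let $y$ be its output, $(B',M')$ the updated matrices, and $\sigma=\operatorname{tr}M'-\operatorname{tr}M$. Then $\sigma\ge0$ and
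$$\|B'-H\|_{M'}^2+\delta^2\sigma\le\|B-H\|_M^2-\omega Q\big(v(y),\delta(u-y)\big)+C\omega r^4.\tag{6}$$
The number of gradient evaluations is at most
$$1+\frac{\log\det M'-\log\det M+2\log(\kappa\Lambda)}{\log(1+c)}.\tag{7}$$

*Proof.* Every nonfinal pass has $w_jz_j^{\mathsf T}\mathbf M^{-1}z_j=1$ and multiplies $\det\mathbf M$ by $1+c$. The trace of $\mathbf M$ stays bounded, since $\sum_jw_j\le\omega$ and $\|s_j\|\le R$. Hence the loop terminates. On exit, the top-left entry of $\mathbf M$ is at most $\omega((\kappa\Lambda)^{-2}+c)\le\omega$. Thus $\det\mathbf M\le\omega\det M'$, which gives (7).

Put $\mathbf W=\mathbf B-[\,\nabla f(x)\;\;H\,]$. By (4), initially $\|\mathbf W\|_{\mathbf M}^2\le\|B-H\|_M^2+4\omega r^4$. At pass $j$, before the update, write
$$v_j=v(s_j),\qquad\hat h_j=\delta(u-s_j),\qquad e_j=\tilde g_j-v_j,\qquad\xi_j=\mathbf Wz_j=\hat h_j-\nu_js_j-v_j.$$
Step 4 adds $w_j(e_j-\xi_j)z_j^{\mathsf T}\mathbf M^{-1}$ to $\mathbf W$. The resulting change in $\|\mathbf W\|_{\mathbf M}^2$ is at most
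$$2w_j\xi_j^{\mathsf T}(e_j-\xi_j)+w_j\|e_j-\xi_j\|^2=w_j\big(\|e_j\|^2-\|\xi_j\|^2\big).$$
In a nonfinal pass the updated matrix satisfies $\mathbf Wz_j=e_j$, so Step 5 adds a further $cw_j\|e_j\|^2$.

Taylor's theorem and (2) give $\|e_j\|\le\theta\|v_j\|+R^2$. Consequently,
$$(1+c)\|e_j\|^2\le(\theta^2+3c)\|v_j\|^2+Cr^4.$$
Moreover, $\|\xi_j\|\ge\|v_j-\hat h_j\|$. This is immediate if $\nu_j=0$. Otherwise $\|s_j\|=R$, and it follows from
$$(v_j-\hat h_j)^{\mathsf T}s_j\ge-2\mu rR-\mu R^2/4+\delta R^2/2\ge0.$$
Minimizing $\|\mathbf W\|_{\mathbf M}^2$ over the first column of $\mathbf W$ shows that its final value is at least $\|B'-H\|_{M'}^2$. Therefore
$$\|B'-H\|_{M'}^2\le\|B-H\|_M^2-\sum_jw_j\big(Q(v_j,\hat h_j)+c\|\hat h_j\|^2\big)+C\omega r^4.\tag{8}$$

By (4), the quadratic part of $s\mapsto Q(v(s),\delta(u-s))$ is at least $2\delta s^{\mathsf T}Hs+(1-c)\delta^2\|s\|^2\ge0$. Jensen's inequality thus gives
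$$\sum_jw_jQ(v_j,\hat h_j)\ge\omega Q\big(v(y),\delta(u-y)\big).$$

Finally, give $s_0=0$ the weight $\tilde w_0=\omega(\kappa\Lambda)^{-2}$, and each nonfinal $s_j$ the weight $\tilde w_j=cw_j$. If $\bar s$ is their weighted mean, the Schur complement is
$$M'=M+\sum_j\tilde w_j(s_j-\bar s)(s_j-\bar s)^{\mathsf T}.$$
Replacing $\bar s$ by $u$ can only increase the trace. Hence $0\le\delta^2\sigma\le\omega r^2R^2+c\sum_jw_j\|\hat h_j\|^2$. Adding this to (8) proves (6). ∎

**Lemma 2.8.** Let $(h_i)_{i\le t}$ be bounded. Put $y_i=p-\mu^{-1}(G*h)_i$, $\bar y=\langle y\rangle_t$ and $\mathcal Q_t=\langle Q(v(y),h)\rangle_t$. Then
$$\mathcal Q_t\ge2\mu\big(\varphi(\bar y)-\varphi(p)\big)+c\|v(\bar y)\|^2,\tag{9}$$
$$\mathcal Q_t\ge\tfrac c4\langle\|h\|^2\rangle_t-25\mu^2r^2.\tag{10}$$

*Proof.* Omit the subscript $t$, and set
$$b=\mu(p-\bar y),\qquad\bar v=v(\bar y),\qquad\tilde h=h-b,\qquad\tilde v=v(y)-\bar v.$$
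Then $G*\tilde h=-\mu(y-\bar y)$ has mean zero, as does $\tilde v=-\mu^{-1}H(G*\tilde h)$. Expanding $Q$ gives
$$\mathcal Q=Q(\bar v,b)+\langle Q(\tilde v,\tilde h)\rangle+2\big((1-c)b-\bar v\big)^{\mathsf T}\langle\tilde h\rangle.$$

*First term.* By (4), $\varphi(p)\ge\varphi(\bar y)+\bar v^{\mathsf T}b/\mu-\|b\|^2/(8\mu)$. Hence
$$Q(\bar v,b)\ge2\mu\big(\varphi(\bar y)-\varphi(p)\big)+8c\|\bar v\|^2+(\tfrac34-c)\|b\|^2.$$

*Second term.* On sequences with squared norm $\langle|\cdot|^2\rangle$, the delay $(Zh)_i=h_{i-1}$ has norm at most $\zeta^{-1/2}\le1/\zeta$. Von Neumann's inequality therefore gives $\|F(Z)\|\le\max_{|z|\le1/\zeta}|F(z)|$ for every $F$ analytic near this disc.

Along an eigenvector of $H$ with eigenvalue $\lambda\mu$, we have $\tilde v=-\lambda G(Z)\tilde h$ and $\tilde h-\tilde v=(1+\lambda G(Z))\tilde h$. On the disc,
$$|1+\lambda G|\ge\vartheta\max\{|\lambda G|,\tfrac12\}.$$
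For $-1/4\le\lambda\le0$, this holds because $|\lambda G|\le1/2$. For $\lambda>0$, both $\lambda G$ and its reciprocal lie in the sector in (3), whose distance from $-1$ is $\vartheta$.

Apply von Neumann's inequality to $\lambda G/(1+\lambda G)$ and $1/(1+\lambda G)$, and sum over an eigenbasis. With $X=\langle\|\tilde h-\tilde v\|^2\rangle/\vartheta^2$, this gives $\langle\|\tilde v\|^2\rangle\le X$ and $\langle\|\tilde h\|^2\rangle\le4X$. Thus
$$\langle Q(\tilde v,\tilde h)\rangle\ge(\vartheta^2-\theta^2-7c)X=4cX\ge c\langle\|\tilde h\|^2\rangle.$$

*Third term.* We have $\langle Z^i\tilde h\rangle=\langle\rho_i\tilde h\rangle$, where the sequence $\rho_i$ equals $\zeta^{-i}$ up to time $t-i$ and zero afterwards. It has mean one and variance $\zeta^{-i}-1$. Since $\langle G*\tilde h\rangle=0$, the Cauchy–Schwarz inequality and (3) yield
$$\|\langle\tilde h\rangle\|^2=\Big\|\sum_iG_i\langle(1-\rho_i)\tilde h\rangle\Big\|^2\le\big(G(1/\zeta)-1\big)\langle\|\tilde h\|^2\rangle\le\frac{c^2}{16}\langle\|\tilde h\|^2\rangle.$$
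The third term is therefore at least $-\frac c4(\|b\|^2+\|\bar v\|^2)-\frac c2\langle\|\tilde h\|^2\rangle$.

Add the three bounds, using $\|h\|^2\le2\|b\|^2+2\|\tilde h\|^2$ and $c\le1/11$:
$$\mathcal Q\ge2\mu\big(\varphi(\bar y)-\varphi(p)\big)+c\|\bar v\|^2+\tfrac12\|b\|^2+\tfrac c4\langle\|h\|^2\rangle.$$
This implies (9). It also implies (10), because $\varphi(p)\le0$ and, by (4),
$$2\mu\varphi(\bar y)\ge-4\mu r(\mu r+\|b\|)-\tfrac14(\mu r+\|b\|)^2\ge-25\mu^2r^2-\tfrac12\|b\|^2.\qquad∎$$

Let $(B_k,M_k)$ be the matrices before the first probe of iteration $k$. Let $\sigma_k\ge0$ be the total increase of $\operatorname{tr}M$ during the probes of that iteration. Define the potential
$$\Phi_k=f(x_k)-\bar f+\|B_k-\nabla^2f(x_k)\|_{M_k}^2\ge0.$$

**Lemma 2.9.** Every nonterminal iteration is well defined and, for a constant $C_1$ depending only on $c$,
$$\Phi_{k+1}+\delta_k^2\sigma_k\le\Phi_k+\varphi_k(p_k)-\frac c{4\mu_k}\|\nabla f(x_{k+1})\|^2+C_1r_k^3.\tag{11}$$

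*Proof.* After the reset test, $\langle\|h\|^2\rangle_{t-1}\le136\mu^2r^2/c$. The Cauchy–Schwarz inequality, $G_i\le1/N$ and (3) give
$$\|u_t-p\|^2\le\frac{136r^2}c\sum_{i\ge1}\frac{G_i^2}{(1-\zeta)\zeta^{i-1}}\le\frac{272r^2}{c\eta}.$$
Hence $\|u_t\|\le116c^{-3/2}r\le R/2$, and Lemma 2.7 applies to every probe.

Apply the notation of Lemma 2.8 to the stored sequence $h$. At initialized or reset indices, $y_i=0$ and
$$Q(v(y_i),h_i)\le\|\nabla f(x)-\mu p\|^2\le9\mu^2r^2.$$
At all other indices, $y_i$ is the output of the probe, because $G_0/\mu=1/\delta$. In particular, $\bar y=\langle y\rangle_J=p+d$ has norm at most $R$.

Let $Q_t$ be the value of $Q(v(y_t),h_t)$ when this pair is first computed. We claim that after pass $t$,
$$\zeta^{J-t}\mathcal Q_t\le9\mu^2r^2\zeta^J+2\mu\sum_{i=1}^t\omega_iQ_i.$$
This holds for $t=0$. By (10), a reset occurs only when $\mathcal Q_{t-1}\ge9\mu^2r^2$, so it cannot increase the left side. Appending a pair adds $2\mu\omega_tQ_t$ to both sides. The claim follows.

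Since $\zeta^J\le\Lambda^{-2}$, the claim and (9) imply
$$\sum_t\omega_tQ_t\ge\varphi(\bar y)-\varphi(p)+\frac c{2\mu}\|v(\bar y)\|^2-Cr^3.$$
Now sum (6), using $\sum_t\omega_t\le1/(2\mu)$. The matrices $(B',M')$ after the last probe satisfy
$$\varphi(\bar y)+\|B'-H\|_{M'}^2+\delta^2\sigma_k\le\|B_k-H\|_{M_k}^2+\varphi(p)-\frac c{2\mu}\|v(\bar y)\|^2+Cr^3.$$
Taylor's theorem gives $f(x_{k+1})-f(x_k)\le\varphi(\bar y)+R^3/6$ and $\|\nabla f(x_{k+1})\|^2\le2\|v(\bar y)\|^2+R^4/2$. Finally, $\|\nabla^2f(x_{k+1})-H\|\le R$, so Young's inequality and Step 6 give
$$\|B_{k+1}-\nabla^2f(x_{k+1})\|_{M_{k+1}}^2\le\|B'-H\|_{M'}^2+\frac{R^2\operatorname{tr}M'}{\tau_k}=\|B'-H\|_{M'}^2+R^2r.$$
Together these prove (11). ∎

Because $C_1$ is independent of $\Lambda$, we may require
$$\tfrac23c_1\Lambda\ge C_1+2,\qquad\text{where}\quad c_0=(1-\theta)\gamma_0/64,\quad c_1=cc_0^2/4.\tag{12}$$
Take the least admissible $\Lambda$. From now on, constants may depend on $\theta$, $\beta$, $\gamma_0$ and $\chi$.

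**Theorem 2.10.** Under Assumption 2.1 and Conditions 2.2 and 2.4, the iterates of Algorithm 1 satisfy
$$\sum_k\Big(L_H^{-1/2}\|\nabla f(x_k)\|^{3/2}+L_H^{-2}|\lambda_{\min,k}^-|^3\Big)\le CD.$$
Either the algorithm returns an exact second-order stationary point, or
$$\lim_{k\to\infty}\|\nabla f(x_k)\|=0\quad\text{and}\quad\liminf_{k\to\infty}\lambda_{\min}(\nabla^2f(x_k))\ge0.$$

*Proof.* If $p_k\ne0$, then (5) gives $-\varphi_k(p_k)\ge c_1\Lambda r_k^3$. If $p_k=0$, then $\|\nabla f(x_k)\|\ge c_0\Lambda r_k^2$. In the latter case, for $k\ge1$, the arithmetic–geometric mean inequality gives
$$\frac c{4\mu_{k-1}}\|\nabla f(x_k)\|^2\ge c_1\Lambda\frac{r_k^4}{r_{k-1}}\ge c_1\Lambda\big(r_k^3-\tfrac13r_{k-1}^3\big).$$
If $p_0=0$, we have instead $c_1\Lambda r_0^3\le\|\nabla f(x_0)\|^{3/2}$. Summing (11) over the first $K$ iterations therefore yields
$$\big(\tfrac23c_1\Lambda-C_1\big)\sum_{k<K}r_k^3+\sum_{k<K}\delta_k^2\sigma_k\le\Phi_0+\|\nabla f(x_0)\|^{3/2}.$$
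The initialization ensures $\Phi_0\le f(x_0)-\bar f+r_0^3$. By (12),
$$\sum_k\big(r_k^3+\delta_k^2\sigma_k\big)\le D.\tag{13}$$
All conclusions follow from (13) and (4), which also holds when $r_k=0$. ∎

**Corollary 2.11.** Given $a>a_\theta$, choose $\beta$ with $a_\theta<1/(1+\beta)<\min\{a,1/2\}$. Given $\epsilon_g,\epsilon_H>0$, put
$$\epsilon=\min\{\epsilon_g,\epsilon_H^2/L_H\},\qquad T=\sqrt{L_H}\,D\epsilon^{-3/2}=D\max\{L_H^{1/2}\epsilon_g^{-3/2},L_H^2\epsilon_H^{-3}\}.$$
Stop Algorithm 1 at the first $K$ with $r_K\le\underline r:=\Lambda^{-1}\sqrt{\epsilon/L_H}$. Then $x_K$ satisfies (1) and $K\le CT$. The method makes $K+1$ curvature evaluations and at most
$$C\Big(n^aT+n\log\big(2n+L_0/\sqrt{L_H\epsilon}\big)\Big)$$
gradient evaluations.

*Proof.* The choice of $\beta$ ensures $\beta\in(1,2)$ and $\sin(\beta\pi/2)>\theta$. Inequality (4) gives (1), and (13) gives $K\le D/\underline r^3=\Lambda^3T$. Assume $K\ge1$, as otherwise there is nothing more to prove.

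Step 6 reduces $\log\det M$ by $n\log(1+\tau_k)$. Summing (7) thus bounds the number of gradient evaluations by
$$C\Big(KN\log(2n)+\log\frac{\det M_K}{\det M_0}+n\sum_{k<K}\log(1+\tau_k)\Big).\tag{14}$$
The same step reduces $\operatorname{tr}M$ by $r_k\tau_k^2/(1+\tau_k)$. By the initialization and (13),
$$\operatorname{tr}M_K+\sum_{k<K}\frac{r_k\tau_k^2}{1+\tau_k}=\operatorname{tr}M_0+\sum_{k<K}\sigma_k\le\frac{2D}{\kappa^2\underline r^2}.$$
Since $\log(1+\tau)\le\tau/\sqrt{1+\tau}$, the Cauchy–Schwarz inequality gives
$$n\sum_{k<K}\log(1+\tau_k)\le n\sqrt{\frac{2KD}{\kappa^2\underline r^3}}\le\frac{CnT}\kappa\le CNT.$$
Because $M_0$ is a multiple of the identity,
$$\log\frac{\det M_K}{\det M_0}\le n\log\frac{\operatorname{tr}M_K}{\operatorname{tr}M_0}\le n\log\big(2\Lambda^3T(1+L_0/\underline r)^2\big).$$
Substitute these bounds into (14), and use $n\log T\le T+n\log n$ and $N\log(2n)\le Cn^a$. ∎

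## 3 Lower Bound

The hard function forces a method to solve many linear systems with a common hidden matrix, and then replaces that matrix. We use a resisting oracle [14]. The use of potential theory on a sector of complex eigenvalues follows [18], where a single system is treated. As in the one-dimensional construction of Chewi, Bubeck and Salim [6], the function rises again wherever the method has not verified descent.

Notation in this section is independent of the algorithm's parameters. Fix $\beta\in(1,2)$, now with $\vartheta=\sin(\beta\pi/2)<\theta$. For $n\ge64$, set
$$N=(n/8)^{1/(1+\beta)}\ge2,\qquad\kappa=N^\beta,\qquad m=\lceil\kappa\rceil,\qquad S=\lfloor mN/4\rfloor.$$
Then $3m+3S\le9n/16\le n-1$.

### 3.1 Hidden Linear Systems

**Lemma 3.1.** An adversary can announce $b_1,\dots,b_m\in\mathbb R^{n-1}$ and answer up to $S$ adaptive queries $z\in\mathbb R^{n-1}$ with vectors $\hat z$, so that the following holds whenever the queries stop. There are a symmetric matrix $0\preceq H\preceq5\kappa I$ and vectors $z_i^*$ with $\|z_i^*\|,\|Hz_i^*\|\le1$ such that:

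**(a)** For every query $z$, every $i$ and every $\sigma\in[0,1]$, the vectors $\rho=\hat z-\sigma b_i$ and $w=z-\sigma z_i^*$ satisfy
$$\|\rho-Hw\|\le\vartheta\|\rho\|,\qquad\rho^{\mathsf T}w\ge0.\tag{15}$$

**(b)** There is a set $\mathcal I$ of at least $m/2$ indices such that $\|\hat z-b_i\|\ge1/2$ for all $i\in\mathcal I$ and all answers $\hat z$.

*Proof.* Let $u_0=1-1/N$ and
$$\Gamma(u)=1-\kappa u_0(1-u)^\beta/u,$$
so that $\Gamma(u_0)=0$. For $u=e^{\mathrm it}$ with $0<t<2\pi$, the argument of $\Gamma(u)-1$ is $(1-\beta/2)(\pi-t)$. On the unit circle, therefore,
$$1\le\operatorname{Re}\Gamma\le5\kappa,\qquad|\operatorname{Im}\Gamma|\le\vartheta|\Gamma|.\tag{16}$$

Let $\omega$ be the Poisson probability measure of $u_0$ on the circle. Regard $\mathcal X=L^2(\omega;\mathbb C^m)\oplus\ell_2$ as a real Hilbert space. Let $\mathsf A$ and $\mathsf H$ multiply the first summand by $\Gamma$ and $\operatorname{Re}\Gamma$, respectively, and act as the identity on the second. Write $e_i$ for the constant coordinate functions.

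*The strategy.* The adversary maintains a linear isometry $\iota$ from a subspace of $\mathbb R^{n-1}$ into $\mathcal X$. Initially it maps orthonormal vectors $b_i$ to $e_i$. If a query $z$ lies outside the domain, its new orthogonal direction is mapped to an unused basis vector of $\ell_2$. The adversary then extends $\iota$, if necessary, so that its range contains $\mathsf A\iota z$. It answers $\hat z=\iota^{-1}\mathsf A\iota z$.

When the queries stop, extend the range to contain all $\mathsf A^{-1}e_i$, all $\mathsf H\mathsf A^{-1}e_i$, and $\mathsf H\iota z$ for every query. This uses at most $3m+3S$ dimensions in total. Extend $\iota$ to $\mathbb R^{n-1}$, and put $H=\iota^*\mathsf H\iota$ and $z_i^*=\iota^{-1}\mathsf A^{-1}e_i$. For the vectors in (a), $\iota\rho=\mathsf A\iota w$ and $\iota Hw=\mathsf H\iota w$. Thus (16) gives (a) and the stated norm bounds.

*Counting solved systems.* After $k$ queries, the range of $\iota$ is the direct sum of a subspace of $\ell_2$ and $\{P(\Gamma):P\in\mathcal V_k\}$. Here $\mathcal V_k\subset\mathbb R[X]^m$ satisfies
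$$\mathcal V_0=\mathbb R^m,\qquad\mathcal V_{k+1}=\mathcal V_k+\mathbb R\,XP\quad\text{for some }P\in\mathcal V_k.$$
Any $m$ elements of $\mathcal V_k$ have a determinant of degree at most $k$. This follows by induction: in the multilinear expansion, terms containing the new column $XP$ twice vanish.

Call $i$ solved if some answer satisfies $\|\hat z-b_i\|<1/2$. That answer supplies a polynomial $P_i=e_i-XP$ in the final space $\mathcal V_k$, with $\|P_i(\Gamma)\|_{L^2(\omega)}<1/2$. For unsolved $i$, take $P_i=e_i$. The function
$$F(u)=u^S\det[P_1,\dots,P_m](\Gamma(u))$$
is analytic in the unit disc and continuous on its closure, and $F(u_0)=u_0^S$. Subharmonicity of $\log|F|$, followed by the inequalities of Hadamard and Jensen, gives
$$S\log u_0\le\int\log|F|\,d\omega\le\sum_i\log\|P_i(\Gamma)\|_{L^2(\omega)}\le-\#\{\text{solved }i\}\log2.$$
Since $-\log u_0\le(2\log2)/N$, at most $2S/N\le m/2$ indices are solved. ∎

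### 3.2 Complexity Result

A query now returns the answers of both oracles at one point. The output of a method is counted as a query.

**Theorem 3.2.** Let $\theta\in(0,1)$, $\chi>0$ and $a<a_\theta$. There is a constant $C=C(\theta,\chi,a)$ with the following property. Let $n\ge64$, $L_H,\epsilon>0$ and $T\ge Cn^{2/3}$. For every deterministic method started at $x_0=0$, there are a function $f$ and oracle answers such that:

- Assumption 2.1 holds, $\nabla^2f(0)=0$, $\nabla f$ is Lipschitz continuous, and $\sqrt{L_H}\,D\epsilon^{-3/2}\le T$;
- Conditions 2.2 and 2.4 hold;
- $\|\nabla f\|>\epsilon$ at each of the first $\lfloor n^aT/C\rfloor$ query points.

*Proof.* Choose $\beta$ as above with $1/(1+\beta)\ge a$. Rescaling $x$ and $f$ preserves both conditions and the quantity $\sqrt{L_H}D\epsilon^{-3/2}$. It therefore suffices to treat one pair $(L_H,\epsilon)$ depending only on $\theta$, $\chi$ and $\beta$.

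Let $R\ge10$ be a constant chosen below, and put $K=R\kappa$. Fix a smooth nondecreasing function $\psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
$$\xi(s)=1-\psi(s-1),\qquad\nu(s)=\psi(s/R-1)\frac{sK}{s+K},\qquad\phi(z)=\int_0^{\|z\|}s\nu(s)\,ds.$$
The function $\phi$ is convex, with gradient $\nu(\|z\|)z$.

Write $x=(\tau,z)\in\mathbb R\times\mathbb R^{n-1}$. Slab $j\in\mathbb Z$ consists of the points with $\tau=R^4(5mj+t)$, $t\in[0,5m)$. For $i=1,\dots,m$, set $t_i=m+3(i-1)$ and
$$\alpha(t)=\psi(t/m)-\psi(t/m-4),\qquad\sigma_i(t)=\psi(t-t_i)-\psi(t-t_i-2).$$
At most one $\sigma_i(t)$ is nonzero, and in that case $\alpha(t)=1$.

*The answers.* Run a separate copy of Lemma 3.1 in each slab. At $(\tau,z)$, return $\ell=0$ and
$$g=\big(-1/R,\ \alpha\rho+\nu(\|z\|)z\big),\qquad\rho=\hat z-\sum_i\sigma_ib_i.$$
Write $z^*=\sum_i\sigma_iz_i^*$ and $w=z-z^*$. If a slab receives more than $S$ queries, call it heavy. In that case fix its $H$ and $z_i^*$ after query $S$, and use $\rho=Hw$ thereafter.

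After $P$ queries in total, fix $H$, $z_i^*$ and $\mathcal I$ in all remaining slabs, which we call light. Then (15) holds at every query.

*The function.* Let $V(0)=0$. On heavy slabs let $V'=-1/R$, and on light slabs let
$$V'(\tau)=\frac1R\Big(-1+\frac{5m}{|\mathcal I|}\sum_{i\in\mathcal I}\psi'(t-t_i-1)\Big).$$
Define $f=V(\tau)+\phi(z)+f_1+f_2$, where
$$f_1=\tfrac12\alpha\,\xi(\|z\|/K)\,z^{\mathsf T}Hz,\qquad f_2=\xi\big(\|z\|/(2R)\big)\big(\tfrac12z^*-z\big)^{\mathsf T}Hz^*.$$
The pieces join smoothly at slab boundaries. Also $f(0)=0$, $\|\nabla f(0)\|=1/R$ and $\nabla^2f(0)=0$.

*Validity of the gradients.* In this part, $\mathcal O(\cdot)$ hides absolute constants. Consider a query point. By (15),
$$\|\alpha\rho+\nu w\|\ge\max\{\alpha\|\rho\|,\nu\|w\|\}.$$
Moreover $\|z-w\|\le1$, and $\nu=0$ unless $\|w\|\ge R-1$. It follows that
$$\alpha\|\rho\|\le(1+2/R)\|g\|,\qquad\nu\|z\|\le2\|g\|.\tag{17}$$
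Thus $\|g\|\ge\frac14\|z\|\min\{\|z\|,K\}$ when $\|z\|\ge2R$. Since always $\|g\|\ge1/R$,
$$\|z\|^2\le4R^3\|g\|\qquad\text{when }\|z\|\le2K.\tag{18}$$

The difference between $\nabla f$ and $(-1/R,\alpha Hw+\nu z)$ consists of the following terms.

- The term $\nabla_zf_1-\alpha Hz$ is $\mathcal O(\kappa\|z\|)$. It vanishes unless $\|z\|\ge K$, where $\|g\|\ge R\kappa\|z\|/4$.
- The term $\nabla_zf_2+Hz^*$ is $\mathcal O(1)$. It vanishes unless $\|z\|\ge2R$, where $\|g\|\ge R^2$.
- The term $\partial_\tau f_1$ is $\mathcal O(\|z\|^2/R^4)$ and vanishes unless (18) applies. The term $\partial_\tau f_2$ is $\mathcal O(R^{-3})$.
- The term $V'+1/R$ is $\mathcal O(1/R)$. It vanishes unless the slab is light and $\sigma_i=1$ for some $i\in\mathcal I$. There, Lemma 3.1(b) and (17) give $\|g\|\ge1/4$.

Each term is $\mathcal O(\|g\|/R)$. By (15) and (17),
$$\|g-\nabla f\|\le\big(\vartheta+\mathcal O(1/R)\big)\|g\|.$$
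Fix $R$ so that the right side is at most $\theta\|g\|$. Then Condition 2.2 holds, and $\|\nabla f\|>\epsilon:=(1-\theta)/(2R)$ at every query.

*Smoothness and curvature.* Constants may now depend on $R$. The second and third derivatives of $V$ and $f_2$ are bounded by $C$. Those of $\phi$ and $f_1$ are bounded by $CK$ and $C$, respectively. For $\phi$, this follows from $\nu+s\nu'\le CK$ and $|\nu'|+s|\nu''|\le C$. For $f_1$, observe that on each slab it is $K^3$ times a function of $x/K$ with uniformly bounded derivatives through order three.

Hence the gradient is Lipschitz continuous and the Hessian is $C$-Lipschitz continuous. At $z=0$, the Hessian of $f_1$ is positive semidefinite, so $\nabla^2f(\tau,0)\succeq-CI$. It follows that $\nabla^2f\succeq-C(1+\|z\|)I$ everywhere. For $\|z\|>2K$, convexity of $\phi$ gives the better bound $\nabla^2f\succeq-CI$. By (18), $\|g\|\ge1/R$ and (2), every query point satisfies
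$$\lambda_{\min}(\nabla^2f)\ge-C\sqrt{\|\nabla f\|}.$$
Taking $L_H$ to be a sufficiently large constant makes $\ell=0$ valid in Condition 2.4.

*The initial gap.* The net change of $V$ across a light slab is zero, and $V$ falls by at most $5mR^3$ within any slab. There are at most $P/(S+1)\le4P/(mN)$ heavy slabs. Since $f\ge V-4R$, taking $\bar f=\inf f$ gives
$$\sqrt{L_H}\,D\epsilon^{-3/2}\le C_2(\kappa+P/N)$$
for a constant $C_2$. This is at most $T$ if $T\ge2C_2\kappa$ and $P=\lfloor NT/(2C_2)\rfloor$. The bounds $\kappa\le n^{2/3}$ and $N\ge n^a/8$ complete the proof. ∎

**Remark 3.3.** For $\epsilon_H=\sqrt{L_H\epsilon_g}$ and $T\ge Cn$, with $L_0=0$, the additive term in Corollary 2.11 is dominated by $n^aT$. For fixed $\theta\in(0,1)$ and $\chi>0$, the optimal deterministic complexity in this range is therefore $n^{a_\theta+o(1)}T$.

## 4 Final Remarks

The information used by the method of [2] suffices for the complexity of cubic regularization in the tolerances, at every relative gradient error below one. The error level determines the exponent of the dimension in the gradient count, which rises from $1/3$ toward $1/2$ as $\theta$ increases from zero to one.

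The lower bound does not cover randomized methods, methods with access to function values, or the case $\chi=0$. Whether any of these permits a smaller exponent is left open. Algorithm 1 stores dense matrices and has conservative constants, so a practical limited-memory version would require further work.
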